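# Symmetry breaking and pattern disentanglement in modular Hebbian networks beyond the first step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $L$ Hebbian modules of $N$ neurons which store the same $K$ Rademacher patterns, interact anti-imitatively, and start from the majority mixture of $M$ patterns. Agliari, Akter, Alessandrelli and Fachechi computed the effect of one parallel update when $K=o(N)$. We determine the long-time outcome. Under explicit spectral conditions and for $K=o(N/\log^3N)$, we identify the logarithmic time at which the modules separate and the limit law of the subsequent trajectory. For $L=M=3$ and every coupling $\lambda\in(0,1/2)$, we deduce that in a suitable temperature window one run retrieves all three constituents, one per module, with probability arbitrarily close to one. For general $L$ and $M$, at weak coupling and small extensive load, we prove that every module started in the mixture retrieves, in $O(\log N)$ updates, a constituent not supplied to the other modules.

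**Contents:** 1 Introduction · 2 The modular network and its limit map · 3 From the first step to symmetry breaking · 4 Disentanglement by three modules · 5 Reconstruction at extensive load · 6 Conclusions and outlooks · Appendices A–D

## 1 Introduction

Odd mixtures of stored patterns are the classical spurious states of the Hopfield model [7, 13]. Modular Hebbian networks treat them as inputs to be decomposed. Several copies of the model receive the same mixture, and a repulsive coupling is meant to drive them to different constituents. This behavior has been investigated by equilibrium methods and simulations [3, 4, 5]. A version with dense couplings was recently proposed to handle extensive loads [2].

The closest rigorous result is Theorem 1 of Agliari, Akter, Alessandrelli and Fachechi [1]. For $K/N\to0$, it gives the expected overlaps after one update, when $D$ modules start on constituents and the others on the mixture. These overlaps are symmetric among the modules started in the mixture, so they cannot show that those modules separate. Local stability does not settle the matter either: as observed in [3], an unstable mixture need not flow to a stable target. In [1] the later evolution is examined numerically and the high-storage regime is left open. The classical convergence results at extensive load [14] start near a stored pattern.

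In this work we keep the dynamics and the initial conditions of [1] and prove three results.

- Theorem 1 locates the separation time up to $O(1)$ steps and gives the law of what follows.
- Theorem 2 proves complete disentanglement in one run for $L=M=3$, the case simulated to long times in [1].
- Theorem 3 treats all $L$, $M$ and $D$ at weak coupling, with $K$ proportional to $N$.

That noise near an unstable point acts as a random initial condition after a logarithmic time is known in fixed dimension [8, 9, 17]. Here the number of overlaps can be of order $N$. The patterns outside the mixture then perturb the overlap vector by much more than the $N^{-1/2}$ fluctuations that decide the outcome. Our main technical step, Lemma 3, controls their influence.

## 2 The modular network and its limit map

Fix $L\ge2$, an odd $M\ge3$, $\beta\in(0,\infty)$ and $\lambda,H\ge0$. The patterns $\xi^1,\dots,\xi^K$ are the columns of an $N\times K$ matrix $\Xi$ of independent uniform signs, and $J^H=\Xi\Xi^T/N$. Write the $i$-th row of $\Xi$ as $\xi_i=(\eta_i,\xi_i')$, with $\eta_i\in\{\pm1\}^M$. The mixture is $\sigma_{M,i}=\operatorname{maj}(\eta_i)=\operatorname{sign}(\sum_\mu\eta_i^\mu)$.

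The overlaps $m^a=\Xi^T\sigma^a/N$ are the rows of a matrix $m=(y,z)$, where $y$ consists of the first $M$ columns. Let $\operatorname{off}$ denote the off-diagonal part of a matrix and put $\Gamma(m)=I-\lambda\operatorname{off}(mm^T)$. As in [1], all spins are updated independently, with

$$
\mathbb E[\sigma_i^a(t+1)\mid\sigma(t),\Xi]=\tanh\beta\big(\xi_i\cdot(\Gamma(m)m)^a+H\sigma_{M,i}\big),\qquad m=m(t). \tag{2.1}
$$

For $0\le D<\min(L,M)$, the *$D$-aligned start* has $\sigma^a(0)=\xi^a$ for $a\le D$ and $\sigma^a(0)=\sigma_M$ otherwise. Its limiting overlap matrix $y^D$ has rows $e_a$ and $\mathcal C_M\mathbf 1$ respectively, where $\mathcal C_M=2^{1-M}\binom{M-1}{(M-1)/2}$.

For $y\in\mathbb R^{L\times M}$ and $\eta$ uniform on $\{\pm1\}^M$, define

$$
h^a=\eta\cdot(\Gamma(y)y)^a+H\operatorname{maj}(\eta),\qquad F(y)^a=\mathbb E\,\eta\tanh\beta h^a,\qquad \theta(y)=\|\Gamma(y)\|\max_a\beta\,\mathbb E\operatorname{sech}^2\beta h^a .
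$$

Thus $F$ is the usual macroscopic map [11], and $\theta$ bounds the amplification of the extraneous overlaps $z$. For $\beta>1$, let $m_\beta>0$ solve $m=\tanh\beta m$.

Throughout, $N$ is large and $\alpha$ is a sufficiently small number with

$$
\alpha\ge\max(K/N,N^{-1/2}),\qquad \varepsilon=\alpha^{1/3}.
$$

Constants $c,C>0$ do not depend on $N,K,\alpha$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and pad $L\times M$ matrices with zeros when comparing them with $m$.

**Proposition 1** *From the $D$-aligned start, with probability at least $1-(T+1)e^{-\alpha N}$, we have $|m(t)-F^t(y^D)|\le C^{t+1}\varepsilon$ for all $t\le T$.*

At $t=1$ this gives the magnetizations of [1, Thm. 1]. It also shows that, when $K=o(N)$, no bounded number of updates separates modules with the same initial state. The proof is in Appendix A.

## 3 From the first step to symmetry breaking

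Let $D=0$ and let $\mathbb 1$ be the all-ones $L\times M$ matrix. By symmetry, $F^t(y^0)=s_t\mathbb 1$ for a scalar sequence $s_t$.

At a point $s\mathbb 1$, put $q=Ms^2$. Let $\chi$ and $\chi_\parallel$ be the eigenvalues of $\beta\,\mathbb E\,\eta\eta^T\operatorname{sech}^2\beta h^a$ on $\mathbf 1^\perp$ and on $\mathbf 1$. Direct differentiation shows that $DF(s\mathbb 1)$ is scalar on four orthogonal subspaces, which also organize the decision models of [12].

| Subspace | Eigenvalue |
|---|---|
| $E$: all row and column sums vanish | $\Lambda=\chi(1+\lambda q)$ |
| equal rows, with zero sum | $\Lambda_{\rm r}=\chi(1-\lambda(L-1)q)$ |
| equal columns, with zero sum | $\Lambda_{\rm c}=\chi_\parallel(1-\lambda(L-3)q)$ |
| multiples of $\mathbb 1$ | $\Lambda_{\rm s}=\chi_\parallel(1-3\lambda(L-1)q)$ |

Let $\Pi$ be the orthogonal projector onto $E$, and let $\mathcal G$ be a standard Gaussian element of $E$.

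**Theorem 1 (Selection law)** *Suppose that $s_t\to s$ and that, at $p=s\mathbb 1$,*

$$
\Lambda>\max(1,|\Lambda_{\rm r}|,|\Lambda_{\rm c}|),\qquad|\Lambda_{\rm s}|<1,\qquad\theta(p)<1. \tag{3.1}
$$

*Then $\mathcal P(Z)=\lim_nF^n(p+\Lambda^{-n}Z)$ exists for $Z\in E$. It satisfies $\mathcal P(\Lambda Z)=F(\mathcal P(Z))$ and $\mathcal P(Z)=p+Z+O(|Z|^2)$ near $0$.*

*Let $K=o(N/\log^3N)$, start all modules in $\sigma_M$, and put $t_N=\lfloor\log N/(2\log\Lambda)\rfloor$.*

*i) If $n_N\to\infty$, then $\max_{t\le t_N-n_N}|m(t)-s_t\mathbb 1|\to0$ in probability.*

*ii) There is a constant $\varsigma>0$ such that, along any subsequence with $\Lambda^{t_N}/\sqrt N\to\varrho$,*

$$
\big(y(t_N+k),\,|z(t_N+k)|\big)_{k\in\mathbb Z}\ \Longrightarrow\ \big(\mathcal P(\varsigma\varrho\Lambda^k\mathcal G),\,0\big)_{k\in\mathbb Z}
$$

*in the sense of finite-dimensional distributions.*

The proof is in Appendix B.

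**Remark 1** Condition (3.1) involves only a scalar recursion and finite sums. For $L=M=3$ and the values $(\beta,\lambda,H)=(2,0.2,0.1)$ used in [4], numerical evaluation gives $s\approx0.418$, $\Lambda\approx1.14$ and $\theta\approx0.88$, with the other three eigenvalues in $(0,1)$.

## 4 Disentanglement by three modules

Take $L=M=3$, $H=0$ and $0<\lambda<1/2$. This covers every positive coupling in the range $\lambda<(L-1)^{-1}$ prescribed in [1]. Put $S(x)=\frac14(\tanh3x+\tanh x)$. The positive symmetric fixed points are $S(x)\mathbb 1$, $x>0$, with

$$
\beta(x)=\frac{x}{S(x)(1-6\lambda S(x)^2)},\qquad\Lambda(x)=\beta(x)\big(1+3\lambda S(x)^2\big)\operatorname{sech}^2x .
$$

Since $S$ is increasing and concave, $\beta(x)$ increases strictly from $1$ to $\infty$. Moreover $\Lambda(0.9)>0.438/0.427>1$ and $\Lambda(\infty)=0$. Let $x_*$ be the first root of $\Lambda(x)=1$ beyond $0.9$, and set $\beta_c(\lambda)=\beta(x_*)$. Then $\beta_c>2.1$, so $m_\beta>0.96$ near $\beta_c$. For example, $\beta_c(0.2)\approx4.0$.

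**Theorem 2 (Disentanglement in one run)** *For every $\lambda\in(0,1/2)$ and $\gamma>0$ there is $\beta_1<\beta_c(\lambda)$ with the following property. For each $\beta\in(\beta_1,\beta_c)$, the hypotheses of Theorem 1 on $F$ hold. Moreover there is $c>0$ such that, if $K=o(N/\log^3N)$ and all modules start in $\operatorname{sign}(\xi^1+\xi^2+\xi^3)$, then*

$$
\liminf_{N\to\infty}\ \mathbb P\Big(\exists\text{ a permutation }\pi\text{ of }\{1,2,3\}:\ \max_a|m^a(t)-m_\beta e_{\pi(a)}|\le\gamma\ \text{ for all }(1+\gamma)t_N\le t\le e^{cN}\Big)\ge1-\gamma .
$$

The proof is in Appendix C. Near $\beta_c$ the motion in $E$ splits, to leading order, into two independent planar equations. Each blows up along one of three directions, and these six directions correspond to the six permutation matrices. A monotonicity argument then carries the trajectory to the retrieval state.

## 5 Reconstruction at extensive load

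We now allow any $L$, $M$ and $D$, and a load that does not vanish.

**Theorem 3 (Retrieval of new constituents)** *Let $1<\beta\le3/2$ and $0\le D<\min(L,M)$. There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, $0\le H\le\lambda_0$ and any $C_0$, there are $\alpha_0,c,C>0$ for which the following holds. If $\alpha\le\alpha_0$, the patterns have, with probability at least $1-e^{-\alpha N}$, this property.*

*For every initial state with $|m(0)-y^D|\le C_0\varepsilon$ and every $r\ge1$, with probability at least $1-Ce^{-cr}-e^{-\alpha N/2}$ there is a map $\pi:\{1,\dots,L\}\to\{1,\dots,M\}$ such that*

$$
\pi(a)=a\ \ (a\le D),\qquad\pi(a)>D\ \ (a>D),\qquad|m(t)-p^\pi|\le C\varepsilon\ \text{ for }r\log N\le t\le e^{\alpha N/2}.
$$

*Here $p^\pi$ is an attracting fixed point of $F$, with rows $m_\beta e_{\pi(a)}+O(\lambda+H)$.*

By Proposition 1, the $D$-aligned start is covered. Uniformity in the initial state also lets us feed outputs back into the network.

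**Corollary 1** *Let $L\ge M$, let $\beta,\lambda,H$ be as above, and let $\alpha$ be small. For $D=0,\dots,M-1$, start the first $D$ modules from the outputs already obtained and the others from $\sigma_M$. Run $\lceil r\log N\rceil\le e^{\alpha N/2}$ updates and output $\operatorname{sign}(J^H\sigma^{D+1})$. With probability at least $1-Ce^{-cr}-Ce^{-\alpha N/2}$, the outputs are $\xi^1,\dots,\xi^M$ in some order, each with at most $C\alpha^{2/3}N$ wrong entries.*

This procedure uses only $J^H$ and one mixture. In this regime the restarts cannot be omitted.

**Corollary 2** *Let $1<\beta\le3/2$, $D=0$ and $K=o(N/\log^3N)$. As $N\to\infty$, and then $(\lambda,H)\to0$ with $\lambda>0$, the law of $\pi$ tends to that of $(\arg\max_\mu\mathcal G_{a\mu})_{a\le L}$. Under this law the retrieved patterns are almost surely distinct if $L=2$. If $L\ge3$, two of them coincide with positive probability.*

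The proofs are in Appendix D.

## 6 Conclusions and outlooks

The one-step picture of [1] extends to a description of the final outcome. Thermal fluctuations in $E$ separate the modules after a logarithmic time. For three modules near $\beta_c$, they produce a complete disentanglement with high probability.

Some limitations remain. Theorems 1 and 2 need $K=o(N/\log^3N)$, a slightly stronger assumption than $K=o(N)$. The window $(\beta_1,\beta_c)$ and the constants $\lambda_0,\alpha_0$ are not explicit. We do not prove that a single run can be made reliable for $L=M\ge5$.

## A Controlling the extraneous patterns: proofs

We begin with a uniform law of large numbers of the kind used in [15].

**Lemma 1** *Put $\hat\xi_i=(1,\sigma_{M,i},\xi_i)$ and fix $R$. The following event $\Omega$ has probability at least $1-e^{-\alpha N}$. For $f\in\{1,\tanh,\operatorname{sech}^2\}$ and all $|v|\le R$, the matrix*

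$$
N^{-1}\sum_i\hat\xi_i\hat\xi_i^T\,f(\beta\xi_i\cdot v+\beta H\sigma_{M,i})
$$

*is within $C\varepsilon$ of its expectation in operator norm.*

*Proof* The $\hat\xi_i$ are independent and uniformly subgaussian. For fixed $v$ and $\alpha\le x\le1$, Bernstein's inequality and a net of the sphere [18] bound the deviation by $C\sqrt x$, except with probability $2e^{-Nx}$. Take $x=C\alpha\log(1/\alpha)$ and a union bound over an $\alpha$-net of the ball $|v|\le R$. In particular, $\|J^H\|\le2$.

The same inequality and a union bound over sets give $\|N^{-1}\sum_{i\in B}\hat\xi_i\hat\xi_i^T\|\le C\alpha\log(1/\alpha)$ for all $|B|\le2\alpha N$. If $|v-v'|\le\alpha$, at most $2\alpha N$ sites have $|\xi_i\cdot(v-v')|>\sqrt\alpha$. Passing to the net therefore changes the matrix by $O(\sqrt\alpha)$, and its expectation by $O(\alpha)$. □

We work on $\Omega$. A *control* is a pair $Y=(y,w)$, where $w$ is a symmetric $L\times L$ matrix with zero diagonal. We identify $y$ with $(y,0)$. Define $h^a$, $F(Y)$ and $\theta(Y)$ as before, using $\Gamma(Y)=\Gamma(y)-\lambda w$.

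Let $\Xi'$ have rows $\xi_i'$ and put $J'=\Xi'\Xi'^T/N$. Let $P_Y$ be the update with fields

$$
h^a(Y,\eta_i)+(\mathcal J_Y\sigma)^a_i,\qquad\mathcal J_Y=\Gamma(Y)\otimes J'.
$$

The dynamics (2.1) uses the control $Y(\sigma)=(y,\operatorname{off}(zz^T))$. All controls lie in a fixed large ball, and $R$ is chosen accordingly.

Call a step $\sigma\to\sigma'$ *regular* if $m(\sigma')$ is within $C\sqrt\alpha$ of its conditional mean. By Hoeffding's inequality and a net, each step is irregular with conditional probability at most $e^{-\alpha N}$. For a regular step of $P_Y$, Lemma 1 and Taylor expansion in $z=z(\sigma)$ give

$$
|y(\sigma')-F(Y)|\le C(\varepsilon+|z|),\qquad|z(\sigma')|\le(\theta(Y)+C|z|)|z|+C\varepsilon. \tag{A.1}
$$

*Proof of Prop. 1* Lemma 1 with $f=1$ gives $|m(0)-y^D|\le C\varepsilon$. Iterate (A.1). □

The bounds (A.1) also give a *trapping property*. Let $p$ be a fixed point where $DF$ has spectral radius below $1$ and $\theta(p)<1$. If $y$ is near $p$ and $|z|=O(\varepsilon)$, regular steps bring $m$ within $C\varepsilon$ of $p$ in time $O(\log(1/\varepsilon))$ and keep it there. All steps up to time $e^{\alpha N/2}$ are regular, except with probability $e^{-\alpha N/2}$.

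**Lemma 2** *Let $\nu_h$ be the product law on $\{\pm1\}^n$ with means $\tanh h_k$, and let $W=\operatorname{diag}(\operatorname{sech}^2h_k)$. Let $U$ be a matrix with columns $u_j$ and norm $O(1)$, whose rows and columns have squared length $O(\alpha)$. For every diagonal $0\le V\le I$ and every function $\psi$,*

$$
\Big(\sum_jV_{jj}(\nu_{h+u_j}\psi-\nu_h\psi)^2\Big)^{1/2}\le\big(\|W^{1/2}UV^{1/2}\|+C\sqrt\alpha\big)\operatorname{sd}_{\nu_h}\psi .
$$

*Proof* The products $e_B$ of the variables $e_k=(\sigma_k-\tanh h_k)\cosh h_k$ form an orthonormal basis of $L^2(\nu_h)$. The density of $\nu_{h+u_j}$ is $\prod_k(1+X_{kj}e_k)$, where

$$
X_{kj}=\big(\tanh(h_k+U_{kj})-\tanh h_k\big)\cosh h_k=(W^{1/2}U)_{kj}+O(U_{kj}^2).
$$

The remainder has absolute row and column sums $O(\alpha)$, hence norm $O(\alpha)$. Now

$$
\nu_{h+u_j}\psi-\nu_h\psi=\sum_{B\ne\emptyset}\hat\psi_B\prod_{k\in B}X_{kj}.
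$$

The singletons contribute at most $\|XV^{1/2}\|\operatorname{sd}\psi$. The other terms define a linear map of $\hat\psi$ whose Gram matrix is dominated by $\sum_{r\ge2}(X^TX)^{\circ r}/r!$, where $\circ$ is the entrywise product. Schur's inequality $\|A\circ A'\|\le\|A\|\max_jA'_{jj}$, valid for $A'\succeq0$, bounds its norm by $C\alpha$. □

Fix $p$ with $\theta(p)<1$, a number $\max(\theta(p),\frac12)<\vartheta<1$, a small $\delta_0$ depending on these, and an integer $t_0\ge0$. Call a sequence of controls *admissible* if $|Y_t-p|\le\delta_0$ for $t\ge t_0$. Assume $|z(\sigma_0)|=O(\varepsilon)$. By (A.1) there are radii $r_t\le C\varepsilon$ such that $\sigma_0\in\mathcal B_0$ and admissible regular steps map $\mathcal B_t=\{|z|\le r_t\}$ into $\mathcal B_{t+1}$.

For a deterministic admissible sequence $\bar Y$, let $\bar\sigma_t$ be the chain with kernels $P_{\bar Y_t}$ started at $\sigma_0$, and put $\Psi_t(\bar Y)=\mathbb E\,Y(\bar\sigma_t)$. For the true chain write $Y_t=Y(\sigma_t)$ and $\zeta_{t+1}=y_{t+1}-\mathbb E[y_{t+1}\mid\sigma_t]$. These expectations are taken at fixed patterns. Note that $\mathbb E|\zeta_t|^4\le C/N^2$.

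**Lemma 3** *For $t<\log^2N$ there is a random vector $\mathcal M_{t+1}$, with $\mathbb E|\mathcal M_{t+1}|^2\le C\varepsilon^2/N$, such that*

$$
Y_{t+1}-\Psi_{t+1}(\bar Y)=F(Y_t)-F(\bar Y_t)+\zeta_{t+1}+\mathcal M_{t+1}+O\big(\varepsilon\max_{k\le t}|Y_k-\bar Y_k|\big)
$$

*whenever $Y_0,\dots,Y_t$ are admissible and the first $t$ steps are regular.*

*Proof* We propagate gradients backwards, in the spirit of the Bakry–Émery method. Let $g$ be a coordinate of $Y(\cdot)$. Put $\psi_{t+1}=g$ and $\psi_k=P_{\bar Y_k}\psi_{k+1}$. Let $\nabla_j\psi$ be half the change of $\psi$ when spin $j=(a,i)$ is flipped. Let $W_k(\sigma)$ be the diagonal matrix of spin variances under $P_{\bar Y_k}(\sigma,\cdot)$.

Set $t'=t$ if $g$ is a coordinate of $y$, and $t'=t+1$ otherwise. We claim that

$$
|\nabla\psi_k|\le C\varepsilon\vartheta^{t-k}N^{-1/2}\quad\text{on }\mathcal B_k,\qquad k\le t'. \tag{A.2}
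$$

Consider first $k=t'$. For $g=z^a\cdot z^b$ with $a\ne b$, we have $|\nabla_{(a,i)}g|=|\xi_i'\cdot z^b|/N$, and likewise for $b$, which gives the claim. For $g=y^a_\mu$, Taylor expansion gives

$$
|\nabla\psi_t|\le CN^{-1/2}\big(|N^{-1}\Xi'^TW_t^a\xi^\mu|+\alpha\big).
$$

The bracket is $O(\varepsilon+|z|)$ by Lemma 1, since the corresponding expectation vanishes at $z=0$.

Next let $d_k$ be the supremum over $\sigma\in\mathcal B_k$ of the standard deviation of $\psi_{k+1}$ under $P_{\bar Y_k}(\sigma,\cdot)$. The Efron–Stein inequality [10], $\operatorname{Var}\psi\le\sum_j\mathbb E\operatorname{Var}_j\psi$, yields

$$
d_{k-1}^2\le\sup_{\sigma\in\mathcal B_{k-1}}\mathbb E\,|W_{k-1}(\sigma)^{1/2}\nabla\psi_k(\sigma')|^2 .
$$

The rows of $J'$ have squared length at most $2\alpha$. So Lemma 2 applies with $U=-2\beta\mathcal J_{\bar Y_k}\operatorname{diag}(\sigma')$. For $\sigma'\in\mathcal B_k$ it bounds the norm inside the expectation by

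$$
\big(\beta\|W_k(\sigma')^{1/2}\mathcal J_{\bar Y_k}W_{k-1}(\sigma)^{1/2}\|+C\sqrt\alpha\big)\,d_k .
$$

This factor is always bounded. For $k>t_0$, Lemma 1 shows that $\beta N^{-1}\Xi'^TW^a\Xi'$ is within $C(\delta_0+\varepsilon)$ of $\beta\,\mathbb E\operatorname{sech}^2(\beta h^a(p))\,I$, for both matrices $W$. Factoring $J'=\Xi'\Xi'^T/N$, the factor is then at most $\theta(p)+C(\delta_0+\varepsilon)\le\vartheta$.

Irregular steps add $O(Ne^{-\alpha N})$ to each variance, which is negligible for $t<\log^2N$. Hence $d_k\le C\varepsilon\vartheta^{t-k}N^{-1/2}$ for $k<t'$. Lemma 2 with $V=I$ now gives (A.2).

Finally, telescope along the true chain:

$$
g(\sigma_{t+1})-\psi_0(\sigma_0)=\sum_{k\le t}\big[\psi_{k+1}(\sigma_{k+1})-P_{Y_k}\psi_{k+1}(\sigma_k)\big]+\sum_{k\le t}(P_{Y_k}-P_{\bar Y_k})\psi_{k+1}(\sigma_k).
$$

In the first sum, multiply each term with $k<t'$ by the indicator that $Y_k$ is admissible and $\sigma_k\in\mathcal B_k$. By (A.2) and Efron–Stein, these martingale differences have total variance $O(\varepsilon^2/N)$. Their sum defines the coordinate of $\mathcal M_{t+1}$.

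In the second sum, interpolate linearly between the two controls, which preserves admissibility. The derivative is $\beta\operatorname{Cov}(\psi_{k+1},\dot h\cdot\sigma')$, where the derivative of the fields satisfies $|\dot h|\le C\sqrt N|Y_k-\bar Y_k|$. By Cauchy–Schwarz, a term with $k<t'$ is $O(\varepsilon\vartheta^{t-k}|Y_k-\bar Y_k|)$.

For a coordinate of $y$, the two terms with $k=t$ remain. The first is $\zeta_{t+1}$. By Lemma 1, $Y\mapsto P_Yy(\sigma_t)$ has derivative $DF(Y)+O(\varepsilon)$, which handles the second. □

**Lemma 4** *Suppose also that $\alpha\log^2N\le1$ and that all modules start in $\sigma_M$. Let $\Psi_t^{(i)}$ be the value of $\Psi_t(\bar Y)$ after an arbitrary change of $\eta_i$. Then $\sum_i|\Psi_t^{(i)}-\Psi_t|^2\le C/N$ for $t\le\log^2N$.*

*Proof* Use the functions $\psi_k$ above, now with $\psi_t=g$. Let $o_{i,k}$ be the oscillation of $\psi_k$ over the $L$ spins at site $i$. It depends only on the other sites. On $\mathcal B_k$,

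$$
\sum_io_{i,k}^2\le C\vartheta^{2(t-k)}/N .
$$

For $k=t$ this is direct. For $k<t$, apply Lemma 2 with $u_i$ the change of field caused by the worst modification of site $i$, and use $d_k\le C\vartheta^{t-k}N^{-1/2}$.

Changing $\eta_i$ changes $g$ by $O(1/N)$. It affects the initial state and the kernels only at site $i$. Telescoping therefore bounds the change of $\mathbb E\,g(\bar\sigma_t)$ by $C/N+\sum_k\mathbb E^{(i)}o_{i,k}(\bar\sigma_k)$.

Consider the spins outside site $i$, conditionally on their own past. In either environment, their next value is drawn from a mixture of product laws whose fields differ by $O(\sqrt\alpha)$ in norm. Any two of these product laws have $\chi^2$-divergence $O(\alpha)$. By joint convexity, so do the two mixtures. The likelihood ratio of the paths thus has second moment at most $(1+C\alpha)^t\le C$. Hence $\mathbb E^{(i)}o_{i,k}\le C(\mathbb E\,o_{i,k}^2)^{1/2}$, and Minkowski's inequality concludes the proof. □

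## B Symmetry breaking: proofs

*Proof of Thm. 1* **The map $\mathcal P$.** We have $\|DF(p+u)\|\le\Lambda(1+C|u|)$. By induction, for a small $r$, the map $F^n$ is $2\Lambda^n$-Lipschitz on the ball of radius $r\Lambda^{-n}$ about $p$. For small $Z\in E$,

$$
F(p+\Lambda^{-n-1}Z)=p+\Lambda^{-n}Z+O(\Lambda^{-2n}|Z|^2),
$$

so consecutive approximants of $\mathcal P(Z)$ differ by $O(\Lambda^{-n}|Z|^2)$. General $Z$ is reached by finitely many applications of $F$. This proves the claims on $\mathcal P$, and also

$$
F^n(p+\Lambda^{-n}u_n)\to\mathcal P(Z)\quad\text{whenever }u_n\to Z\in E. \tag{B.1}
$$

**A symmetric reference.** Take $\alpha=\max(K/N,N^{-1/2})$, so that $\varepsilon\log N\to0$. With probability tending to one, $\mathbb P(\Omega^c\mid\Xi')\le e^{-\alpha N/2}$. Condition on such a $\Xi'$.

Since $\Psi_t$ involves only earlier controls, we may define recursively $\bar Y_t=\mathbb E[\Psi_t(\bar Y)\mid\Xi']$. This sequence is invariant under permutations of modules and of constituents. By (A.1), $\bar Y_{t+1}=F(\bar Y_t)+O(\varepsilon)$. Since $|\Lambda_{\rm s}|<1$, induction gives $\bar Y_t=s_t\mathbb 1+O(\varepsilon)$ uniformly for $t\le t_N$. In particular, $\bar Y$ is admissible with margin $\delta_0/2$ for a suitable $t_0$.

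Put $Q_t=\Psi_t(\bar Y)-\bar Y_t$. Lemma 4 and Efron–Stein give $\mathbb E|Q_t|^2\le C/N$. Also $\Pi Q_t=0$, because the modules are exchangeable for every realization of the patterns.

**The linear phase.** Let $\Delta_t=Y_t-\bar Y_t$, so $\Delta_0=Q_0$. Let $A_t$ be the derivative of $F$ in the variables $(y,w)$ at $s_t\mathbb 1$. Lemma 3 gives

$$
\Delta_{t+1}=A_t\Delta_t+\zeta_{t+1}+Q_{t+1}+\mathcal M_{t+1}+O\big(|\Delta_t|^2+\varepsilon\max_{k\le t}|\Delta_k|\big). \tag{B.2}
$$

The matrices $A_t$ preserve $E$ and $E^\perp$, act on $E$ by positive scalars, and converge exponentially fast. Their limit has spectral radius below $\Lambda$ on $E^\perp$. Consequently

$$
\|A_{T-1}\cdots A_t\|\le C\Lambda^{T-t},\qquad\lim_{T\to\infty}\Lambda^{-T}A_{T-1}\cdots A_t=c_t\Pi,\qquad0<c_t\le C\Lambda^{-t}.
$$

Fix $n$, and put $T=t_N-n$ and $X_t=\max_{k\le t}\sqrt N\Lambda^{-k}|\Delta_k|$. Summing (B.2) gives, for $t<T$,

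$$
X_{t+1}\le R_N+C\varepsilon TX_t+C\Lambda^{-n}X_t^2,\qquad R_N=C\sqrt N\sum_{k\le t_N}\Lambda^{-k}(|\zeta_k|+|Q_k|+|\mathcal M_k|),
$$

where $\zeta_0=\mathcal M_0=0$. The variables $R_N$ are tight. If $\Lambda^{-n}R_N$ is below a small constant, induction yields both $X_T\le2R_N$ and the admissibility needed in (B.2). This proves (i). It also gives

$$
\sqrt N\Lambda^{-T}\Delta_T=\sum_{t=1}^Tc_t\sqrt N\,\Pi\zeta_t+o_{\mathbb P}(1)+O(\Lambda^{-n}R_N^2).
$$

**The limit.** Fix $t$. Given the past, $\sqrt N\zeta_t$ is a sum of independent vectors of size $O(N^{-1/2})$. By Lemma 1 and Proposition 1, the conditional covariance of $\sqrt N\,\Pi\zeta_t$ tends to $\beta^{-1}\chi_{t-1}\Pi$, where $\chi_t>0$ is the value of $\chi$ at $s_t\mathbb 1$.

Applying the conditional central limit theorem successively gives independent Gaussian limits. The tail of the series is uniformly small in $L^2$. So the series converges in law to $\varsigma\mathcal G$, with $\varsigma^2=\beta^{-1}\sum_{t\ge1}c_t^2\chi_{t-1}$.

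Thus $y_T=p+\Lambda^{-n}(Z_N+O(\Lambda^{-n}R_N^2))$, where $Z_N\Rightarrow\varsigma\varrho\,\mathcal G$, and $|z_T|=O(\varepsilon)$. Apply (A.1) for $n+k$ further steps. Letting $N\to\infty$ and then $n\to\infty$, (B.1) gives (ii). □

## C Three modules: proofs

Write $s_*=S(x_*)$.

**Lemma 5** *For $\beta$ slightly below $\beta_c$, the sequence $s_t$ converges to the positive symmetric fixed point and (3.1) holds. Moreover $|\Lambda_{\rm r}|,|\Lambda_{\rm c}|,|\Lambda_{\rm s}|<1$ at $\beta_c$.*

*Proof* At $S(x)\mathbb 1$ we have $\chi=\beta\operatorname{sech}^2x$. Both

$$
\chi_\parallel=\tfrac\beta4(3\operatorname{sech}^23x+\operatorname{sech}^2x)\quad\text{and}\quad\frac{\theta}{1+\lambda q}=\tfrac\beta4(\operatorname{sech}^23x+3\operatorname{sech}^2x)
$$

are smaller than $\chi$. Since $0<\lambda q<3/8$, the numbers $|\Lambda_{\rm r}|,|\Lambda_{\rm c}|,|\Lambda_{\rm s}|,\theta$ are all below $\Lambda$, which equals $1$ at $\beta_c$. Continuity gives (3.1).

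The recursion is $s_{t+1}=S(b(s_t))$, with $s_0=1/2$ and $b(s)=\beta s(1-6\lambda s^2)$. We show that $(S\circ b)'>-1$ on $[0,1/2]$ at $\beta_c$. There $b'\ge-5\beta/4$, $\beta\le\cosh^2x_*$, and

$$
\beta(\tfrac12-s_*)\le\tfrac14\big[(1+\tanh x_*)^{-1}+2e^{-6x_*}\cosh^2x_*\big]<0.16 .
$$

Wherever $b'<0$, concavity gives $b\ge b(1/2)\ge x_*-0.2\ge0.7$. Hence

$$
S'(b)=\tfrac14\operatorname{sech}^2b\,\big[1+3(2\cosh2b-1)^{-2}\big]\le\tfrac13e^{0.4}\operatorname{sech}^2x_* ,
$$

and $(S\circ b)'\ge-\frac5{12}e^{0.4}>-1$. The strict bound persists for nearby $\beta$.

The difference $S(b(s))-s$ is positive below the unique positive fixed point and negative above it. Each step therefore strictly reduces the distance to that point. The point exceeds $1/4$, so the orbit stays away from $0$ and converges. □

Write $y=p+Z+X$, with $Z\in E$ and $X\perp E$. Put $\beta'=\beta(1+\lambda q)$ and $v=\Gamma(y)y$. At $X=0$,

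$$
\beta v^a=(x+O(|Z|^2))\mathbf 1+\beta'Z^a+O(|Z|^3).
$$

Up to a term independent of $\mu$, we have $F^a_\mu=-\frac12\tanh\beta(\mathbf 1\cdot v^a-2v^a_\mu)$. Denoting the next iterate by a superscript $+$, we obtain

$$
Z^+=\Lambda Z+c_2\,\Pi(Z\circ Z)+O\big(|Z|^3+|X||Z|+|X|^2\big),\qquad c_2=2\beta'\Lambda\tanh x>0. \tag{C.1}
$$

Let $\mathcal V$ be the plane of matrices with off-diagonal entries $\rho$ and diagonal entries $\Sigma-\rho$. It is invariant under $F$ by symmetry. Put $\mathbf e=3I-\mathbb 1\in E\cap\mathcal V$.

**Lemma 6** *At $\beta=\beta_c$, every point of $\mathcal V$ with $2s_*<\Sigma\le1$ and $0\le\rho<s_*$ converges under $F$ to $m_\beta I$.*

*Proof* Put $g=\rho(2\Sigma-\rho)$, $x=\beta(\rho-\lambda g\Sigma)$ and $r=\beta(\Sigma-\rho-2\lambda g\rho)$. Then

$$
\Sigma^+=\tfrac12[\tanh(r+2x)+\tanh r],\qquad\rho^+=\tfrac14[\tanh(r+2x)-\tanh(r-2x)].
$$

Order the rectangle $\mathcal R=[2s_*,1]\times[0,s_*]$ by increasing $\Sigma$ and decreasing $\rho$. Its least element is $p$.

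**Monotonicity.** Since $\lambda<1/2$, in this order $x$ decreases and $r$ increases. Thus $0\le x\le x_*\le r$, and $\rho^+$ decreases. With $a_0=\operatorname{sech}^2r\ge a_1=\operatorname{sech}^2(r+2x)$,

$$
2\,d\Sigma^+=2a_1\,d(r+x)+(a_0-a_1)\,dr .
$$

Both $r$ and $r+x$ decrease with $\rho$. Also

$$
\partial_\Sigma r\ge\beta/2,\qquad\partial_\Sigma(r+x)=\beta\big(1-\lambda\rho(4\Sigma+3\rho)\big)\ge-3\beta/8 .
$$

It therefore suffices to prove $a_0\ge\frac52a_1$ when $\lambda\rho(4+3\rho)>1$. In that case $\rho>0.38$ and $18\lambda\rho^2>1$, so $x_*=b(s_*)\le b(\rho)$. Hence

$$
\frac x{x_*}\ge\frac{1-\lambda(2-\rho)}{1-6\lambda\rho^2}\ge\frac{\rho}{2-6\rho^2}>\frac13 .
$$

So $x\ge0.3$ and $r\ge0.9$, which give $a_0/a_1\ge\cosh^21.5/\cosh^20.9>5/2$. Thus $F$ preserves the order. It maps $\mathcal R$ into itself, because it fixes $p$ and sends $(1,0)$ to $(\tanh\beta,0)$.

**Fixed points.** Suppose $\mathcal R$ contains a fixed point other than $p$ with $\rho>0$. Then $0<x<x_*\le r$. Put

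$$
\phi(u)=\tfrac12[\tanh(u+x)+\tanh(u-x)],\qquad\varphi(u)=\phi(u)/u .
$$

The fixed-point equations read $\phi(r+x)=\Sigma$ and $\phi(r-x)=\Sigma-2\rho$. Since $r-x=\beta(1+\lambda g)(\Sigma-2\rho)$ and $r+x<\beta\Sigma$,

$$
\varphi(r-x)=\frac1{\beta(1+\lambda g)}<\varphi(r+x). \tag{C.2}
$$

For $u>0$, $\phi''(u)$ has the sign of $\cosh^22x-2-\cosh2x\cosh2u$. So $\varphi$ decreases if $\cosh2x\le2$, and otherwise it first increases and then decreases. By (C.2), we must have $x>0.6$ and $\varphi(r-x)\ge\varphi(0^+)=\operatorname{sech}^2x$. That is, $\beta(1+\lambda g)\operatorname{sech}^2x\le1$.

On the other hand, $g/x$ increases in our order, so $g\ge3s_*^2x/x_*$. The function $u\mapsto(1+3\lambda s_*^2u/x_*)\operatorname{sech}^2u$ decreases strictly for $u\ge0.6$, as its logarithmic derivative is at most $5/12-2\tanh0.6<0$. Therefore $\beta(1+\lambda g)\operatorname{sech}^2x>\Lambda(x_*)=1$, a contradiction. The only fixed points in $\mathcal R$ are thus $p$ and $(m_\beta,0)$.

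**Convergence.** Since $\Lambda_{\rm s}\ne1$, (C.1) shows that for a suitable constant $k$ the point $y=p+A\mathbf e+kA^2\mathbb 1$ satisfies $F(y)-y=c_2A^2\mathbf e+O(A^3)$. For small $A>0$, this point lies strictly between $p$ and the given point, and below its own image. Its orbit increases to $(m_\beta,0)$. The orbit of the greatest element $(1,0)$ has the same limit, and the given orbit lies between the two. □

At $m_\beta I$ we have $\theta=\beta(1-m_\beta^2)<1$, and the eigenvalues of $DF$ are $\theta$ and $\theta(1-2\lambda m_\beta^2)$. So the six row permutations of $m_\beta I$ are attracting. Let $\mathcal O_\beta$ be the set of $Z\in E$ for which $\mathcal P(Z)$ lies in one of their basins. Put $\kappa=\Lambda-1$.

**Lemma 7** *For almost every $Z_0\in E$, if $\beta<\beta_c$ is close enough to $\beta_c$, then $\kappa c_2^{-1}\varrho'Z_0\in\mathcal O_\beta$ for all $\varrho'\in[1,\Lambda]$.*

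*Proof* Constants here are uniform for $\beta$ near $\beta_c$. By Lemma 5, $|X^+|\le\vartheta|X|+C(|Z|+|X|)^2$ for some $\vartheta<1$. Hence, for a large $C_1$, the condition $|X|\le C_1|Z|^2$ is preserved while $Z$ is small. It holds on $p+E$. By the definition of $\mathcal P$, it therefore holds along

$$
y_k=\mathcal P(\Lambda^k\kappa c_2^{-1}\varrho'Z_0),\qquad k\in\mathbb Z,
$$

until this orbit first leaves a fixed neighborhood of $p$.

**Scale $\kappa$.** With $\omega=e^{2\pi i/3}$, write $Z_{a\mu}=2\operatorname{Re}(A\omega^{a-\mu}+B\omega^{a+\mu})$. In $Z\circ Z$, the products mixing $A$ and $B$ depend only on $a$ or only on $\mu$, so $\Pi$ removes them. Thus (C.1) becomes

$$
A^+=\Lambda A+c_2\bar A^2+O(|Z|^3),\qquad B^+=\Lambda B+c_2\bar B^2+O(|Z|^3).
$$

For $U=(c_2/\kappa)(A,B)$, this is the Euler scheme with step $\kappa$ for two copies of

$$
\dot u=u+\bar u^2, \tag{C.3}
$$

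with an error $O(\kappa^2|U|^3)$ per step.

Let $U^0$ be the pair of coordinates of $Z_0$. Summing the recursion from $k=-\infty$ gives $|\Lambda^{-k}U_k-\varrho'U^0|\le C(Z_0)\Lambda^k$ while $\Lambda^k$ is small, uniformly in $\kappa$. As $\kappa\to0$ and $\kappa k\to\tau$, the iterates therefore converge to the solution of (C.3) with $e^{-\tau}U(\tau)\to U^0$ as $\tau\to-\infty$. The convergence is uniform up to any time before the first blow-up.

Write $u=|u|e^{i\psi}$ and use $\int|u|\,d\tau$ as time. Then (C.3) reads

$$
\psi'=-\sin3\psi,\qquad|u|'=1+|u|\cos3\psi .
$$

Off the three invariant rays $\cos3\psi=-1$, the direction tends to a cube root of unity and $|u|$ grows exponentially in the new time. So $u$ blows up at a finite value of $\tau$. Multiplying the datum by $e^t$ advances the blow-up by $t$. Hence, for almost every $U^0$, the two components blow up at different times.

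The six limiting directions are the row permutations of $\mathbf e$. By symmetry we may assume that $A$ blows up first, along the positive axis.

**From scale $\kappa$ to scale one.** Write $A=A_1+iA_2$ and $d=|A_2|+|B|$, and let $X^\perp$ be the part of $X$ orthogonal to $\mathbb 1$. The plane $\mathcal V$ is $\{d=0,\ X^\perp=0\}$. By its invariance, the remainders in the transverse equations vanish on it. The remainder in (C.1) has $Z$-derivative $O(|Z|^2+|X|)$ and $X$-derivative $O(|Z|+|X|)$. Thus, for $d\le A_1/10$ and $A_1$ small,

$$
d^+\le(\Lambda+c_2A_1/10+CA_1^2)\,d+CA_1|X^\perp|,\qquad|X^{\perp+}|\le\vartheta|X^\perp|+CA_1(d+|X^\perp|).
$$

Put $n=d+c_3|X^\perp|$. Choose $c_3$ small, and then $r_0$ small. For $n\le A_1/10$ and $A_1\le r_0$ we get

$$
n^+\le(\Lambda+c_2A_1/4)\,n,\qquad(\Lambda+c_2A_1/2)A_1\le A_1^+\le2A_1 .
$$

So $n/A_1$ does not increase before $A_1$ reaches $[r_0,2r_0]$. By the previous step, the orbit enters this regime with $n/A_1$ arbitrarily small, once $\kappa$ is small enough.

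The orbit therefore passes arbitrarily close to the compact set of points $s_*\mathbb 1+A_1\mathbf e+k\mathbb 1$, with $r_0\le A_1\le2r_0$ and $|k|\le CA_1^2$. By Lemma 6, for small $r_0$ this set lies in the basin of $m_{\beta_c}I$. A fixed neighborhood of it then lies in the basin of $m_\beta I$ for all nearby $\beta$. □

*Proof of Thm. 2* The set $\mathcal O_\beta$ is invariant under multiplication by $\Lambda^{\pm1}$. Lemma 7 and dominated convergence thus give

$$
\inf_{a>0}\mathbb P(a\mathcal G\in\mathcal O_\beta)\to1\qquad\text{as }\beta\uparrow\beta_c .
$$

Choose $\beta_1$ so that Lemma 5 applies and this infimum exceeds $1-\gamma/2$.

Along any subsequence as in Theorem 1(ii), take $k$ large. With limiting probability at least $1-\gamma$, $y(t_N+k)$ lies in a trapping neighborhood of a permutation of $m_\beta I$, while $|z(t_N+k)|\to0$ in probability. Apply the trapping property with a constant $\alpha$ so small that $C\varepsilon\le\gamma$. □

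## D Extensive load: proofs

Let $f(y)=\mathbb E\,\eta\tanh(\beta\eta\cdot y)$ be the map of an isolated module. Its symmetric fixed points go back to [7]. We give a direct proof of what we need. The bound $3/2$ is the tricritical inverse temperature of the mean-field Ising model in a binary random field [6].

**Lemma 8** *Let $1<\beta\le3/2$. The map $f$ has finitely many fixed points, all hyperbolic. At each nonzero one, the nonzero coordinates have equal modulus and $\beta\,\mathbb E\operatorname{sech}^2(\beta\eta\cdot y)<1$. If $y_\mu=y_\nu\ne0$ with $\mu\ne\nu$, the eigenvalue on $e_\mu-e_\nu$ exceeds $1$. The attracting fixed points are $\pm m_\beta e_\mu$.*

*Proof* Let $R$ be a bounded symmetric random variable and $\phi(u)=\mathbb E\tanh(u+R)$. Put $t=\tanh u$ and $V=(1-\tanh^2R)/(1-t^2\tanh^2R)$. Then

$$
\phi=t\,\mathbb EV,\qquad\phi'=(1+t^2)\,\mathbb EV-2t^2\,\mathbb EV^2 .
$$

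At a positive root of $\beta\phi(u)=u$, Jensen's inequality and $x\coth x<1+x^2/3$ give

$$
\beta\phi'(u)\le2u\coth2u-2u^2/\beta<1. \tag{D.1}
$$

Hence there is at most one positive root.

If a positive root exists, then $\beta\phi'(0)>1$. Indeed, $V$ is increasing and concave in $\operatorname{sech}^2R$, whose mean is $\phi'(0)$. So $\beta\phi'(0)\le1$ would give $u/t=\beta\,\mathbb EV\le(1-t^2/3)^{-1}$. This contradicts $u/t=\sum_kt^{2k}/(2k+1)$.

By sign symmetry, consider a fixed point $y\ge0$. With $R=\beta\sum_{j\ne\mu,\nu}\eta_jy_j$, we have $f_\mu\pm f_\nu=\phi(\beta(y_\mu\pm y_\nu))$. So $y_\mu>y_\nu>0$ would produce two positive roots. If $y_\mu=y_\nu>0$, the eigenvalue on $e_\mu-e_\nu$ is $\beta\phi'(0)>1$.

Taking $R=\beta\sum_{j\ne\mu}\eta_jy_j$ in (D.1) gives $\beta\,\mathbb E\operatorname{sech}^2(\beta\eta\cdot y)<1$. This is the eigenvalue off the support. Along the ray of equal coordinates, $f$ is strictly concave with initial slope $\beta$. Each support thus carries exactly one positive fixed point, with radial eigenvalue in $(0,1)$. Finally, $Df(0)=\beta I$. □

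By compactness and the implicit function theorem, for small $\lambda,H$ the fixed points of $F$ are hyperbolic continuations of $L$-tuples of fixed points of $f$. Those coming from tuples with no zero row satisfy $\theta<1$.

Write $F=\nabla\Phi\circ\nabla U$, where

$$
U(y)=\tfrac12|y|^2-\tfrac\lambda2\sum_{a<b}(y^a\cdot y^b)^2,\qquad\Phi(v)=\beta^{-1}\sum_a\mathbb E\log\cosh\beta(\eta\cdot v^a+H\operatorname{maj}\eta).
$$

Put $v=\nabla U(y)$ and $\mathcal L(y)=\langle y,v\rangle-U(y)-\Phi(v)$. With $y^+=F(y)$ and $v^+=\nabla U(y^+)$,

$$
\mathcal L(y)-\mathcal L(y^+)=\big[\Phi(v^+)-\Phi(v)-\langle y^+,v^+-v\rangle\big]+\big[U(y^+)-U(y)-\langle v,y^+-y\rangle\big].
$$

For small $\lambda$, convexity bounds this below by $|y^+-y|^2/4$ on $[-1,1]^{L\times M}$. The same holds for $f$, whose function $\mathcal L$ vanishes at $0$ and is negative at the other fixed points.

Call a sequence in the cube a *$\gamma$-orbit* of a map if each term is within $\gamma$ of the image of the preceding one.

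**Lemma 9** *For either map and each $\delta>0$, there are $\gamma>0$ and $n_0$ with the following property. Along any $\gamma$-orbit, $\mathcal L$ never exceeds an earlier value by more than $\delta$, and at most $n_0$ terms lie outside the $\delta$-balls about the fixed points.*

*Proof* Let $c\in(0,\delta]$ bound from below the decrease of $\mathcal L$ outside these balls. Surround the values of $\mathcal L$ at fixed points by disjoint open intervals of length at most $c/4$. By compactness, for small $\gamma$, every step either decreases $\mathcal L$ or keeps it inside one interval. So $\mathcal L$ never rises by more than $c/4$. A step from outside the balls lowers it by at least $c/2$. Boundedness of $\mathcal L$ concludes the proof. □

**Lemma 10** *Let $p$ be a hyperbolic, non-attracting fixed point of $F$ with $\theta(p)<1$. Take $\delta$ small, and then $\alpha$ small. From any state with $|y-p|\le\delta$ and $|z|=O(\varepsilon)$, the chain leaves $\{|y-p|\le\delta\}$ within $C\log N$ steps with probability at least $c$.*

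*Proof* We use the Lyapunov–Perron method [16]. Place $p$ at the origin and let $A=DF(p)$ in the variables $(y,w)$. Superscripts $s,u$ denote stable and unstable components. Choose $\Lambda_1>1$ below the moduli of all unstable eigenvalues, and put $T=\lceil\log N/\log\Lambda_1\rceil$.

Given controls with $\max_{t\le T}|\bar Y_t|\le C_2\delta$, solve

$$
\tilde Y_{t+1}=A\tilde Y_t+\Psi_{t+1}(\bar Y)-A\bar Y_t,\qquad\tilde Y_0^s=Y_0^s,\qquad\tilde Y_T^u=0 .
$$

By (A.1), the forcing is $O(C_2^2\delta^2+\varepsilon)$. Solving the stable part forwards and the unstable part backwards gives $\max_t|\tilde Y_t|\le C_2\delta$, for $C_2$ large and $\delta,\alpha$ small. Brouwer's theorem then provides a deterministic admissible sequence with $\bar Y_{t+1}=\Psi_{t+1}(\bar Y)$ and $\bar Y_0^s=Y_0^s$.

Suppose that up to time $T$ the chain does not exit and all steps are regular. By Lemma 3 with $t_0=0$, the difference $\Delta=Y-\bar Y$ satisfies

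$$
\Delta_{t+1}=A\Delta_t+\zeta_{t+1}+\mathcal M_{t+1}+O\big(\delta\max_{k\le t}|\Delta_k|\big),\qquad\Delta_0^s=0,\qquad|\Delta_T|\le1 .
$$

Put $|x|_*=\max_{t\le T}\Lambda_1^{-t}|x_t|$. Solving forwards and backwards again, and absorbing the $\delta$-term, gives $|\Delta|_*\le C(N^{-1}+|\zeta|_*+|\mathcal M|_*)$. The backward formula at time $0$ now yields

$$
\Big|\Delta_0+\sum_{t=1}^TA^{-t}\zeta_t^u\Big|\le C\big(N^{-1}+|\mathcal M|_*+\delta|\zeta|_*\big). \tag{D.2}
$$

Both sides are defined on the whole probability space. The right side has $L^2$ norm at most $C\delta/\sqrt N$.

On the left, $\Delta_0$ is deterministic, the $\zeta_t$ are martingale differences, and $\operatorname{Cov}\zeta_1\succeq cI/N$ by Lemma 1. So the left side has second moment at least $|\Delta_0|^2+c/N$ and fourth moment at most $C(|\Delta_0|^2+1/N)^2$. By the Paley–Zygmund inequality it exceeds $c'/\sqrt N$ with probability at least $c'$, where $c'$ does not depend on $\delta$.

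For small $\delta$, (D.2) therefore fails with probability at least $c'/2$. Irregular steps have negligible probability, and the claim follows. □

*Proof of Thm. 3* **Confinement of one module.** Consider a $\gamma$-orbit of $f$ starting within $\gamma$ of $e_\mu$ or of $\mathcal C_M\mathbf 1$. The exact orbits of these points converge to fixed points with $\mathcal L<0$. By Lemma 9, for small $\gamma$ the $\gamma$-orbit stays away from the origin.

We have $f_\mu(y)=k_\mu(y)y_\mu$ with $0<k_\mu\le\beta$. By Lemma 8, $k_\mu\le\vartheta<1$ near every nonzero fixed point whose $\mu$-th coordinate vanishes. Near the other nonzero fixed points, the positive and negative parts $(y_\mu)_\pm$ are each either zero or bounded below. Only $n_0$ steps occur away from the fixed points. Induction therefore gives constants $C_1,c_1$ such that

$$
(y_\mu(t))_\pm\le C_1\big[(y_\mu(t_1))_\pm+\gamma\big]\quad\text{for all }t\ge t_1, \tag{D.3}
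$$

provided the right side is at most $c_1$. We may take $c_1<m_\beta/4$. Put $a_0=c_1/(3C_1)$.

**Repulsion from the supplied patterns.** Let $D\ge1$. The rows of $F^t(y^D)$ are $O(\lambda_0)$-orbits of $f$. By (D.3), row $a\le D$ has all coordinates $O(\lambda_0)$ except the $a$-th, which stays above $m_\beta/2$. The other rows coincide. They take a value $u_t$ on the first $D$ coordinates and $u_t+d_t$ on the rest, with $d_0=0$.

We claim that $u_{t_1}<a_0$ at some finite time $t_1$. Suppose not, and take $\nu\le D<\mu$. For small $\lambda_0$, a free row has overlap at least $m_\beta a_0/4$ with each aligned row. If $d_t\ge0$, the corresponding row $v$ of $\Gamma(y)y$ thus satisfies

$$
v_\mu-v_\nu\ge(1-C\lambda)d_t+c\lambda .
$$

Conditioning on $\eta_\mu=-\eta_\nu$ gives $d_{t+1}=k_t(v_\mu-v_\nu)$ with $k_t>0$. So $d_t>0$ for all $t\ge1$, and all coordinates of the row are at least $a_0$.

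By Lemma 9, for small $\lambda_0$ the row eventually stays near the positive fixed point of $f$ with full support. There $k_t\ge1+c$, by Lemma 8. Then $d_t$ grows geometrically, which is impossible. This proves the claim.

**The network.** Fix $\lambda,H$. Choose $\delta$ small enough for Lemma 10 and the trapping property, and so that one step cannot connect the $\delta$-balls of distinct fixed points of $F$.

While the steps are regular, we show by induction that $|z_t|\le C\varepsilon$. Under this bound, $y_t$ is an $O(\varepsilon)$-orbit of $F$ and its rows are $O(\lambda_0+\varepsilon)$-orbits of $f$. No row approaches $0$. So every $\delta$-ball visited has $\theta<1$, and (A.1) contracts $z$ there. By Lemma 9, at most $n_0$ other steps occur, each increasing $|z|+\varepsilon$ by a bounded factor. For small $\alpha$ this closes the induction.

Divide time into windows of length $C\log N$. Until an attracting ball is reached, Lemma 10 shows that each window contains a term outside all balls, or an irregular step, with conditional probability at least $c$. Along regular steps there are at most $n_0$ such terms. The number of windows needed thus has an exponential tail. The trapping property gives the stated bound up to time $e^{\alpha N/2}$.

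The limit has rows near $\pm m_\beta e_{\pi(a)}$. Applying (D.3) from time $0$ gives the positive sign, and $\pi(a)=a$ for $a\le D$. If $D\ge1$, then at time $t_1$, (A.1) puts the first $D$ coordinates of each free row below $2a_0$. Applying (D.3) from that time gives $\pi(a)>D$ for $a>D$. □

*Proof of Cor. 1* We have $(J^H\sigma^a)_i=\eta_i\cdot y^a+\xi_i'\cdot z^a$. Near $p^\pi$, the first term has the sign of $\xi_i^{\pi(a)}$ and modulus at least $m_\beta/2$. Since $\sum_i(\xi_i'\cdot z^a)^2\le2N|z^a|^2$, at most $C\varepsilon^2N$ signs are wrong. The overlap vector of the output is then within $C\varepsilon$ of $e_{\pi(a)}$. After relabeling the constituents, which preserves $\Omega$, Theorem 3 applies to the next run. Each run adds a new constituent. □

*Proof of Cor. 2* By Lemma 8 and continuity, the hypotheses of Theorem 1 hold for small $\lambda>0$ and $H\ge0$. The construction of $\mathcal P$ used only $\|DF(p)\|=\Lambda>1$. It converges locally uniformly in $(Z,\lambda,H)$, including at $\lambda=H=0$.

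At $\lambda=H=0$, take $Z\in E$ with a unique maximum in each row. For large $k$, the rows of $\mathcal P(\Lambda^{-k}Z)$ are positive and have the same maximizers. The map $f$ preserves positivity and strict order. By Lemma 9, each row converges to a nonzero fixed point whose support contains its maximizer. A second coordinate cannot lie in that support, since Lemma 8 would make the positive difference of the two grow.

So the limit has rows $m_\beta e_{\arg\max_\mu Z_{a\mu}}$. Membership in the corresponding basin persists for small $(\lambda,H)$, uniformly over multiples of $Z$ in a compact subset of $(0,\infty)$. The relation $\mathcal P(\Lambda Z)=F(\mathcal P(Z))$ reduces the factor $\varsigma\varrho$ to such a set. Theorem 1(ii) and dominated convergence give the limit law.

For $L=2$ the rows of $\mathcal G$ are opposite, so their maximizers differ. For $L\ge3$ the first two rows have a positive joint density on $\mathbf 1^\perp\times\mathbf 1^\perp$, so their maximizers agree with positive probability. □
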